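\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Short Proof of the Exponential Convergence of VR-PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

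\maketitle

\begin{abstract}
We give a short, elementary proof of Shamir's theorem that the stochastic
algorithm VR-PCA converges exponentially fast to the leading principal
component. The algorithm, the initialization and the conditions on the
parameters are those of the original theorem, and the constants are explicit.
We undo the algorithm's normalization steps, and prove one multiplicative
inequality for the resulting iterates. Its expectation bounds the noise, and
its logarithm bounds the effect of normalizing. No Taylor expansion or
stopping time is needed, and the iterates within an epoch need not be confined
to a neighborhood of the optimum.
\end{abstract}

\section{Introduction}

Given points $\bx_1,\ldots,\bx_n\in\reals^d$, the basic task of principal
component analysis (PCA) is to solve
\[
\max_{\bw:\norm{\bw}=1}\bw^\top A\bw,\qquad\text{where}\qquad
A=\frac{1}{n}\sum_{i=1}^{n}\bx_i\bx_i^\top .
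\]
The maximum is attained at a leading eigenvector $\bv_1$ of $A$, and we
measure the error of a unit vector $\bw$ by $1-\inner{\bw,\bv_1}^2$.

Power iterations decrease this error geometrically, but read all the data at
every step. Oja's algorithm \cite{oja} reads one point per step, but its error
decays only polynomially. Shamir \cite{shamir15} combined Oja's update with the
variance reduction technique of Johnson and Zhang \cite{jz}. He showed that for
bounded data with eigengap $\lambda$, the resulting algorithm, VR-PCA, gets
from error $1/2$ to error $\epsilon$ in time
\[
\Ocal\left(d\left(n+\frac{1}{\lambda^2}\right)\log\frac{1}{\epsilon}\right).
\]

The proof in \cite{shamir15} follows the error of the normalized iterate from
step to step. This error is a ratio of random quantities, and its expectation
is estimated by a lengthy second-order Taylor expansion. The estimate holds
only near $\bv_1$. Further arguments are then needed to show that the whole
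trajectory probably stays there, and to solve the recurrence conditioned on
that event. The block version in \cite{shamir16} likewise tracks the error of
the normalized iterates.

For Oja's algorithm there is an easier route. The update is linear, so one can
normalize only at the end, and bound the numerator and the denominator of the
error separately. Jain et al.\ \cite{jain} do this with the inequalities of
Markov and Chebyshev. The VR-PCA update is not linear. De Sa et al.\
\cite{desa} replace its variance reduction term by a linear one, partly to ease
the analysis, and follow this route for a mini-batch method with momentum. Kim
and Klabjan \cite{kk} use the same modified term and bound a ratio of two
expectations. They report a bound of that type for VR-PCA as well, which is a
different guarantee from the high-probability bound of \cite{shamir15}.

In this paper, we show that the easier route is open for the unmodified
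algorithm, and yields Shamir's theorem for all the step sizes and epoch lengths
it allows. The separation of numerator and denominator is borrowed from
\cite{jain,desa}. Bounding the noise by distances to the optimum, and chaining
the epochs, follow \cite{jz,shamir15}. We add two observations. First,
linearity is not needed: after rescaling, the nonlinearity sits entirely inside
a zero-mean term, where it costs a factor of $2$. Second, a single potential
controls both the numerator and the denominator, and its recurrence holds on
every sample path, however far the iterates stray.

\section{Algorithm and Analysis}\label{sec:alg}

Algorithm \ref{alg:alg} recalls VR-PCA. Each round of its outer loop is called
an \emph{epoch}.

\begin{center}
\begin{minipage}{0.7\textwidth}
\begin{algorithm}[H]
\caption{VR-PCA \cite{shamir15}}\label{alg:alg}
\begin{algorithmic}
\STATE \textbf{Input:} Points $\bx_1,\ldots,\bx_n$, unit vector
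$\tilde{\bw}_0$, step size $\eta>0$, epoch length $m$
\FOR{$s=1,2,\ldots$}
  \STATE $\bw_0=\tilde{\bw}_{s-1}$ and $\tilde{\bu}=A\tilde{\bw}_{s-1}$
  \FOR{$t=1,\ldots,m$}
    \STATE Draw $i_t$ uniformly from $\{1,\ldots,n\}$, independently of the past
    \STATE $\bw'_t=\bw_{t-1}+\eta\left(\bx_{i_t}\bx_{i_t}^\top
      (\bw_{t-1}-\tilde{\bw}_{s-1})+\tilde{\bu}\right)$
    \STATE $\bw_t=\bw'_t/\norm{\bw'_t}$
  \ENDFOR
  \STATE $\tilde{\bw}_s=\bw_m$
\ENDFOR
\end{algorithmic}
\end{algorithm}
\end{minipage}
\end{center}

Adding and subtracting $\eta A\bw_{t-1}$ splits the update into a power step
and a noise term:
\begin{equation}\label{eq:update}
\bw'_t=(I+\eta A)\bw_{t-1}
+\eta\left(\bx_{i_t}\bx_{i_t}^\top-A\right)(\bw_{t-1}-\tilde{\bw}_{s-1}).
\end{equation}
The noise is small when both $\bw_{t-1}$ and $\tilde{\bw}_{s-1}$ are close to
$\bv_1$, which is why a constant step size can work. The precise result is
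Theorem 1 of \cite{shamir15}, which we prove in the following form.

\begin{theorem}\label{thm:main}
Let $A$ have eigenvalues $s_1\geq s_2\geq\ldots\geq s_d$, and let $\bv_1$ be a
unit eigenvector for $s_1$. Assume that
\begin{itemize}
\item $\norm{\bx_i}^2\leq r$ for all $i$.
\item $\lambda=s_1-s_2>0$.
\item $\inner{\tilde{\bw}_0,\bv_1}\geq 1/\sqrt{2}$.
\end{itemize}
Let $\delta,\epsilon\in(0,1)$, and let $\eta$ and $m$ satisfy
\begin{equation}\label{eq:cond}
\eta\leq\frac{c_1\delta^2}{r^2}\lambda,\qquad
m\geq\frac{c_2\log(2/\delta)}{\eta\lambda},\qquad
m\eta^2r^2+r\sqrt{m\eta^2\log(2/\delta)}\leq c_3,
\end{equation}
with $c_1=10^{-5}$, $c_2=20$ and $c_3=1/400$. Then for
$T=\left\lceil\frac{\log(1/\epsilon)}{\log(2/\delta)}\right\rceil$,
\[
\Pr\left(\inner{\tilde{\bw}_T,\bv_1}^2\geq 1-\epsilon\right)
~\geq~1-\frac{T\delta}{2}.
\]
In particular, the probability is at least $1-2\log(1/\epsilon)\delta$ whenever
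$\epsilon\leq 2/3$.
\end{theorem}

For fixed $\delta$, \eqref{eq:cond} can be met with $\eta=\Theta(\lambda/r^2)$
and $m=\Theta(r^2/\lambda^2)$. An epoch costs $\Ocal(d(n+m))$ operations, which
gives the runtime quoted in the introduction.

\begin{remark}\label{remark:eps}
In \cite{shamir15}, the bound $1-2\log(1/\epsilon)\delta$ is stated for all
$\epsilon\in(0,1)$. The argument there arrives at $1-T\delta$, and then drops
the ceiling in $T$. The later statement in \cite{shamir16} has
$1-\lceil\log_2(1/\epsilon)\rceil\delta$. \thmref{thm:main} implies these last
two bounds for every $\epsilon\in(0,1)$. For the first, the threshold $2/3$ can
be replaced by any number below $1$ by changing the constants (see Part III of
the proof). It cannot be removed: Appendix \ref{app:eps} shows that this bound
is false as $\epsilon\to1$. Note that for $\epsilon\geq1/2$, the initial vector
already has the required accuracy.
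\end{remark}

\section{Proof of \thmref{thm:main}}\label{sec:proof}

We start with a few conventions.
\begin{itemize}
\item As in \cite{shamir15}, we take $r=1$. Indeed, replacing
$\bx_i,\eta,\lambda,r$ by $\bx_i/\sqrt{r},\eta r,\lambda/r,1$ changes neither
the iterates nor \eqref{eq:cond}. Then $\bx_i\bx_i^\top$ and $A$ lie between
$0$ and $I$ in the semidefinite order, so $\norm{\bx_i\bx_i^\top-A}\leq1$ in
spectral norm, $\lambda\leq s_1\leq1$, and $\eta\leq c_1$. Since
$\norm{\bw'_t-\bw_{t-1}}\leq3\eta<1$, the iterates are well defined.
\item We write $P=I-\bv_1\bv_1^\top$, so that the error of a unit vector $\bw$
is $\norm{P\bw}^2$.
\item Besides Markov's inequality, we use only the Hoeffding-Azuma inequality
\cite{hoeffding}: if $Z_1,\ldots,Z_m$ are martingale differences with
$Z_t^2\leq\sigma^2$, then
$\Pr(\sum_tZ_t\geq a)\leq\exp(-a^2/(2m\sigma^2))$ for all $a>0$.
\end{itemize}

\subsection*{Part I: A Recurrence Relation for the Unnormalized Iterates}

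Fix an epoch and condition on everything before it. Let $\tilde{\bw}$ be its
starting vector, and $b=\norm{P\tilde{\bw}}^2$ its starting error. Choose
$\bv\in\{\bv_1,-\bv_1\}$ with $\inner{\tilde{\bw},\bv}\geq0$. If $b=0$, then
$\bw_t=\bv$ for all $t$ by \eqref{eq:update}, so we assume $b>0$.

Define
\[
\by_0=\tilde{\bw},\qquad
\by_t=\frac{\norm{\by_{t-1}}}{1+\eta s_1}\,\bw'_t,\qquad
M=\frac{I+\eta A}{1+\eta s_1}.
\]
Then $\bw_t=\by_t/\norm{\by_t}$, and \eqref{eq:update} becomes
\begin{equation}\label{eq:y}
\by_t=M\by_{t-1}+\bxi_t,\qquad
\bxi_t=\frac{\eta}{1+\eta s_1}\left(\bx_{i_t}\bx_{i_t}^\top-A\right)
\left(\by_{t-1}-\norm{\by_{t-1}}\tilde{\bw}\right).
\end{equation}
The vector $\bxi_t$ has mean zero given $i_1,\ldots,i_{t-1}$. The symmetric
matrix $M$ fixes $\bv$, and its other eigenvalues are positive and at most
$1-\frac{\eta\lambda}{1+\eta s_1}\leq1-\frac{\eta\lambda}{2}$. Our potential is
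\[
V_t=\norm{\by_t-\bv}^2+\norm{\tilde{\bw}-\bv}^2>0.
\]

\begin{lemma}\label{lem:recur}
There are martingale differences $Z_1,\ldots,Z_m$ with $Z_t^2\leq32\eta^2$,
such that for all $t$,
\[
\norm{\bxi_t}^2\leq8\eta^2V_{t-1}\qquad\text{and}\qquad
V_t\leq\left(1+8\eta^2+Z_t\right)V_{t-1}.
\]
\end{lemma}

\begin{proof}
Since $\tilde{\bw}$ is a unit vector, every $\by$ satisfies
\[
\big\|\by-\norm{\by}\tilde{\bw}\big\|
\leq\norm{\by-\tilde{\bw}}+\big|1-\norm{\by}\big|
\leq2\norm{\by-\tilde{\bw}}.
\]
Hence $\norm{\bxi_t}^2\leq4\eta^2\norm{\by_{t-1}-\tilde{\bw}}^2
\leq8\eta^2V_{t-1}$. Next, $\by_t-\bv=M(\by_{t-1}-\bv)+\bxi_t$. Taking squared
norms and using $\norm{M}=1$ gives the second inequality, with
\[
Z_t=\frac{2\inner{M(\by_{t-1}-\bv),\bxi_t}}{V_{t-1}}.
\]
This has mean zero given $i_1,\ldots,i_{t-1}$, and by Cauchy-Schwarz,
$Z_t^2\leq4\norm{\bxi_t}^2/V_{t-1}\leq32\eta^2$.
\end{proof}

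\subsection*{Part II: Bounding the Error After One Epoch}

\begin{lemma}\label{lem:epoch}
If $b\leq\frac12$, then $\norm{P\bw_m}^2\leq\frac{\delta}{2}b$ with probability
at least $1-\frac{\delta}{2}$.
\end{lemma}

\begin{proof}
We bound the numerator and the denominator of
$\norm{P\bw_m}^2=\norm{P\by_m}^2/\norm{\by_m}^2$. Let
\[
D=\norm{\tilde{\bw}-\bv}^2=2-2\sqrt{1-b}\leq\min\{2b,\,0.6\}.
\]
Note that $V_0=2D$, and that $8m\eta^2\leq1/50$ by \eqref{eq:cond}.

\emph{The numerator.} Taking expectations in \lemref{lem:recur} gives
$\E[V_t]\leq e^{1/50}V_0\leq5b$, and so $\E\norm{\bxi_t}^2\leq40\eta^2b$, for
all $t\leq m$. Since $\bxi_t$ has conditional mean zero, \eqref{eq:y} gives
\[
\E\norm{P\by_t}^2\leq
\left(1-\frac{\eta\lambda}{2}\right)\E\norm{P\by_{t-1}}^2+40\eta^2b,
\qquad\text{hence}\qquad
\E\norm{P\by_m}^2\leq\left(e^{-m\eta\lambda/2}+\frac{80\eta}{\lambda}\right)b.
\]
By Markov's inequality and \eqref{eq:cond},
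\begin{equation}\label{eq:num}
\Pr\left(\norm{P\by_m}^2>\frac{\delta b}{200}\right)
\leq\frac{200}{\delta}
\left(\left(\frac{\delta}{2}\right)^{c_2/2}+80c_1\delta^2\right)
\leq0.4\,\delta.
\end{equation}

\emph{The denominator.} By \lemref{lem:recur} and $1+x\leq e^x$, we have
$V_m\leq2D\exp(1/50+\sum_tZ_t)$. By the Hoeffding-Azuma inequality and
\eqref{eq:cond},
\begin{equation}\label{eq:den}
\Pr\left(\sum_{t=1}^mZ_t\geq\frac18\right)
\leq\exp\left(-\frac{1}{64^2m\eta^2}\right)
\leq\left(\frac{\delta}{2}\right)^{1/(64c_3)^2}\leq0.1\,\delta.
\end{equation}
Outside this event, since $e^{1/50+1/8}<7/6$, we get
$\norm{\by_m-\bv}^2=V_m-D\leq\frac43D<0.9^2$, and therefore
$\norm{\by_m}\geq0.1$.

If neither of the events in \eqref{eq:num} and \eqref{eq:den} occurs, then
$\norm{P\bw_m}^2\leq100\cdot\delta b/200=\delta b/2$.
\end{proof}

\subsection*{Part III: Chaining the Epochs}

The initial error is at most $1/2$, and it stays so as long as every epoch
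satisfies the conclusion of \lemref{lem:epoch}. So each epoch has probability
at most $\delta/2$ of being the first to violate it. With probability at least
$1-T\delta/2$, none of the first $T$ epochs does, and then
\[
1-\inner{\tilde{\bw}_T,\bv_1}^2\leq(\delta/2)^T\leq\epsilon.
\]
If $\epsilon\leq2/3$, then $\log(1/\epsilon)\geq0.4$, so
$T\leq1+\log(1/\epsilon)/\log2\leq4\log(1/\epsilon)$. This gives the last claim
of the theorem. \qed

\medskip
To replace $2/3$ by some $\epsilon_0\in(2/3,1)$, as in Remark \ref{remark:eps},
note that $T=1$ when $\epsilon>2/3$. It then suffices to decrease $c_1,c_3$ and
increase $c_2$ until the bounds in \eqref{eq:num} and \eqref{eq:den} sum to at
most $2\log(1/\epsilon_0)\delta$ for all $\delta\in(0,1)$.

\section{Discussion}

We derived the convergence theorem for VR-PCA from one recurrence for its
unnormalized iterates. The proof is short because of what happens to the
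noiseless step. On the sphere, that step is nonlinear, and pushes nearby points
apart around the other eigenvectors, so an analysis must keep the iterates away
from them. After rescaling, it is the linear map $M$, which never increases the
distance to $\bv$.

Each condition in \eqref{eq:cond} has a visible role. The first limits the
noise that accumulates orthogonally to $\bv_1$, the second lets the initial
error decay, and the third keeps $\by_m$ away from the origin. The third is
also the reason for using an exponential tail bound. Chebyshev's inequality
would bound the failure probability by $\Ocal(m\eta^2r^2)$, and \eqref{eq:cond}
allows $m\eta^2r^2$ to be of order $1/\log(2/\delta)$, which is much larger
than $\delta$ when $\delta$ is small.

The sampling entered only through the conditional mean and the norm of
$\bx_{i_t}\bx_{i_t}^\top-A$, so the same proof covers mini-batches. We have not
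addressed random initialization or the quadratic dependence on $1/\lambda$. It
would also be interesting to know whether the analysis of the block algorithm
in \cite{shamir16} can be shortened in a similar way.

\appendix

\section{The Bound $1-2\log(1/\epsilon)\delta$ Fails as
$\epsilon\to1$}\label{app:eps}

This appendix supports Remark \ref{remark:eps}, and is not used in the proof of
\thmref{thm:main}. Fix any $c_1,c_2,c_3>0$ and $\delta\in(0,1)$. We give an
instance satisfying the theorem's assumptions, with these constants, in which
$\inner{\tilde{\bw}_1,\bv_1}=0$ with positive probability. This suffices, since
for $\epsilon$ close enough to $1$ we have $T=1$, and $2\log(1/\epsilon)\delta$
is smaller than that probability.

In $\reals^2$, take $\bx_1=\be_1$, $\bx_2=\be_2$,
$\bx_3=(\be_1+\be_2)/\sqrt2$, and $n-3$ zero vectors. Then
$A=(I+\bx_3\bx_3^\top)/n$, so $\bv_1=\bx_3$, $\lambda=1/n$ and $r=1$. Consider
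the sample path $i_1=\ldots=i_m=1$, which has probability $n^{-m}$.

Suppose first that $\tilde{\bw}_0=\be_1$. If $\bw_{t-1}=(\cos\psi,\sin\psi)$,
then
\[
\bw'_t=\bw_{t-1}+\eta\left(\cos\psi-1+\frac{3}{2n}\,,~\frac{1}{2n}\right).
\]
The second coordinate is positive from the first step on, so the angle $\psi$
stays in $[0,\pi)$. Each step changes it by $\eta h(\psi)+\Ocal(\eta^2)$,
uniformly in $\psi$, where
\[
h(\psi)=(1-\cos\psi)\sin\psi+\frac{\cos\psi-3\sin\psi}{2n}.
\]
On $[0,0.3]$, the first term is nonnegative and the second is positive. On
$[0.3,5\pi/6]$, the first term is bounded away from zero. We can therefore fix
$n$ so large that $h$ has a positive minimum $h_0$ on $[0,5\pi/6]$.

Let $m=\lceil\eta^{-3/2}\rceil$. As $\eta\to0$, we have $m\eta\to\infty$ and
$m\eta^2\to0$, so \eqref{eq:cond} holds for all small $\eta$. For small $\eta$,
the angle also grows by at least $\eta h_0/2$ whenever it is at most $5\pi/6$,
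and no step moves it by more than $\Ocal(\eta)$. Thus, once $\eta$ is small
enough, the final angle lies in $(3\pi/4,\pi)$, which means that
$\inner{\bw_m,\bv_1}<0$.

If instead $\tilde{\bw}_0=\bv_1$, then $\inner{\bw_m,\bv_1}=1$. On our fixed
sample path, $\bw_m$ is a continuous function of $\tilde{\bw}_0$. Hence some
$\tilde{\bw}_0$ on the short arc from $\be_1$ to $\bv_1$ gives
$\inner{\bw_m,\bv_1}=0$. Every point of this arc satisfies
$\inner{\tilde{\bw}_0,\bv_1}\geq1/\sqrt2$, as required.

\end{document}
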